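\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{tikz}
\usetikzlibrary{arrows,shapes}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\outc}{\mathit{Outc}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Best-Effort Strategies against Oblivious Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\tikzstyle{p1}=[circle, draw=black, semithick]
\tikzstyle{p2}=[rectangle, draw=black, semithick]
\maketitle

\begin{abstract}
We study games on finite graphs against an oblivious adversary, whose
moves depend only on the time and on the current state of the graph.
A deterministic strategy of Player~1 makes its best effort if the set of
such adversaries that it defeats is maximal under inclusion.
We prove that deciding whether such a strategy exists is
$\Sigma^1_3$-complete for goals given by deterministic B\"uchi or parity
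automata, and $\Sigma^1_2$-complete for deterministic co-B\"uchi automata.
The lower bounds hold on a fixed graph with five states.

It follows from the construction that there is a finite game for which
ZFC, if consistent, neither proves nor refutes that a best-effort strategy
exists. We also show that the existence of a finite-memory best-effort
strategy is undecidable, and that the existence of a deterministic
admissible strategy in finite B\"uchi games with imperfect information is
$\Sigma^1_3$-complete.
\end{abstract}

\section{Introduction}

Two-player games on finite graphs are the standard model for the synthesis
of reactive systems~\cite{Tho95}. Player~1 is the system, Player~2 is the
environment, and the goal is the set of correct behaviors. When Player~1
cannot enforce the goal, a controller must still be built, and one needs a
criterion for choosing it.

Faella~\cite{Fae08,Fae09} compared several such criteria and settled on
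\emph{admissibility}: a strategy makes its best effort if no other strategy
defeats a strictly larger set of adversaries. The resulting theory is very
well behaved. Admissible strategies always exist~\cite{Ber07}. They are
exactly the strategies that, after each history they can produce, force a
win if possible, and otherwise keep a win possible if they
can~\cite{Fae08}. For parity goals they can be chosen positional and cost
no more to compute than winning strategies~\cite{Fae08}. Later work
determined the complexity of iterated admissibility~\cite{BRS14}, and
showed that best-effort synthesis from LTL has the same complexity as
ordinary synthesis~\cite{ADR21}.

The first motivation given in~\cite{Fae08} is that real environments are
often not competitive. Yet these results compare strategies against
adversaries who watch Player~1 and react to him. If two strategies part
ways, such an adversary can help one and obstruct the other forever after,
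and the characterization above rests on this. Noise, faults and the weather
do not behave in this way. In this paper we determine what becomes of best
effort when the environment does not react.

\subsubsection{Oblivious adversaries.}

A \emph{scenario} is a table, fixed in advance and unknown to Player~1,
that gives the move of Player~2 for each time and each of her states. The
uniformly random adversary of~\cite{Fae08} is a scenario drawn at random.
We call a strategy \emph{obliviously admissible} (in short,
\emph{o-admissible}) if the set of scenarios in which it wins is maximal.
The game itself is unchanged, and Player~1 still sees the entire history.
This criterion refines admissibility (Section~\ref{sec-compare}).

Comparing strategies on the same fixed input is not a new idea. It
underlies remorse-free dominance~\cite{DF11}, good-enough
synthesis~\cite{AK20}, and regret against word strategies~\cite{HPR17}.
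The closest work is that of Brenguier, Pauly, Raskin and
Sankur~\cite{BPRS17} on admissibility under imperfect information. They show
that in that setting admissible strategies are guaranteed to exist only for
closed goals, and they study decision problems related to existence.
To our knowledge, the existence problem was not known to be undecidable,
in their setting or in ours.

\subsubsection{Existence.}

In Section~\ref{sec-existence} we find its exact complexity. Strategies
are deterministic, and the goal is given by a deterministic automaton,
whose state is not an argument of the scenario. The existence of an
o-admissible strategy is then
\begin{itemize}
\item $\Sigma^1_3$-complete for B\"uchi automata and for parity automata;
\item $\Sigma^1_2$-complete for co-B\"uchi automata, and already for the
conjunction of a safety and a reachability condition.
\end{itemize}
The lower bounds come from a stronger statement. For every $\Pi^1_2$ set
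$P$ of bit sequences there is a B\"uchi-automaton goal, on a fixed graph
with five states, such that each o-admissible strategy computes an element
of $P$ and each element of $P$ computes an o-admissible strategy.
In particular, one finite game has an o-admissible strategy if and only if
there is a non-constructible real. We also obtain $\Sigma^1_3$-completeness
for ordinary admissibility in B\"uchi games with imperfect information,
even when Player~1 observes the state.

Finkel~\cite{Fin09,Fin16} proved independence results for one-counter and
two-tape automata, which can themselves simulate Turing machines through
suitable codings. Here the graph is finite and the goal is
$\omega$-regular, so the complexity comes from the optimality criterion
alone. We use the fact that a strategy and a rival strategy consult
different entries of the same scenario. The rival can then cross-examine
the strategy, much as separate processes are cross-examined in the
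undecidability proofs for team games and distributed
synthesis~\cite{PR79,PR90}. Rivals are never o-admissible themselves,
because they can always gain by waiting a little longer. Chains of this kind
are studied in~\cite{BJPRV18}. Finally, we use the standard description of
Turing machine steps by synchronous automata, as in~\cite{KL10}.

\subsubsection{Memory.}

One may hope to avoid these difficulties by asking only for strategies that
can be implemented. Section~\ref{sec-memory} shows that, for the goals
above, it is decidable whether a given finite-memory strategy is
o-admissible, but undecidable whether some finite-memory strategy is.

\section{Definitions}

A \emph{game} is a tuple $G=(S_1,S_2,\delta,s_0,C,F)$. The finite set of
states $S$ is the disjoint union of $S_1$ and $S_2$, the relation
$\delta\subseteq S\times S$ gives each state at least one successor, $s_0$
is the initial state, $C$ assigns a color to each state, and the
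\emph{goal} $F$ is a set of infinite color sequences.\footnote{In
\cite{Fae08}, dominance is tested from all states at once. Since a strategy
sees the first state, this amounts to requiring admissibility from each
state separately. Our bounds hold for that definition too, because in our
reductions every path from a state other than $s_0$ is lost.}
A \emph{play} is an infinite path $\rho=\rho_0\rho_1\ldots$ from $s_0$, and
a \emph{history} is a nonempty finite prefix of a play. A play is
\emph{won} if its color sequence is in $F$, and \emph{lost} otherwise.
We write $x|n$ for the prefix of length $n$ of a sequence $x$.

\subsubsection{Goals.}
In decision problems, $F$ is given by a deterministic finite automaton that
reads colors. According to its acceptance condition, we speak of
\emph{parity-automaton}, \emph{B\"uchi-automaton} and
\emph{co-B\"uchi-automaton} goals. In a \emph{safe-reach} goal, the run must
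avoid one set of states forever and visit another at least once. Safe-reach
goals translate effectively into the other three kinds.

\subsubsection{Strategies.}
A \emph{strategy} of Player~$i$ maps each history ending in $S_i$ to a
successor of its last state. It has \emph{finite memory} if it is computed
by a finite automaton with output. Strategies $\sigma$ of Player~1 and
$\tau$ of Player~2 determine a play $\outc(\sigma,\tau)$, which we call a
\emph{play of $\sigma$}.

A \emph{scenario} is a function $\tau:\nats\times S_2\to S$ with
$(s,\tau(n,s))\in\delta$ for all $n$ and $s$. We identify it with the
strategy of Player~2 that maps $\rho_0\ldots\rho_n$ to $\tau(n,\rho_n)$.

\subsubsection{Dominance.}
A strategy $\sigma'$ \emph{dominates} $\sigma$ if it wins against a strictly
larger set of Player~2 strategies, and $\sigma$ is \emph{admissible} if no
strategy dominates it. Let
$$W(\sigma)=\{\tau \mid \text{$\tau$ is a scenario and
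$\outc(\sigma,\tau)$ is won}\}.$$
We say that $\sigma'$ \emph{o-dominates} $\sigma$ if
$W(\sigma)\subsetneq W(\sigma')$, and that $\sigma$ is \emph{o-admissible}
if no strategy o-dominates it.

\subsubsection{The analytical hierarchy.}
A property is $\Sigma^1_n$ if it is defined by $n$ alternating blocks of
quantifiers over infinite sequences, the first one existential, followed by
an arithmetical formula. The $\Pi^1_n$ properties are their negations, and
$\Sigma^0_1$ is the class of recursively enumerable sets. All classes are
lightface, and completeness refers to many-one reductions~\cite{Rog67}.
An object \emph{computes} another if the latter is Turing reducible to it.

\section{Comparing Winning Criteria}\label{sec-compare}

We first relate the two notions of dominance. Two plays $\rho,\rho'$ are
\emph{compatible} if, for all $n$, $\rho_n=\rho'_n\in S_2$ implies
$\rho_{n+1}=\rho'_{n+1}$. The same definition applies to histories of equal
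length.

\begin{lemma}\label{lem-compatible}
Let $\rho$ be a play of $\sigma$ and $\rho'$ a play of $\sigma'$. There is
a scenario $\tau$ with $\outc(\sigma,\tau)=\rho$ and
$\outc(\sigma',\tau)=\rho'$ if and only if $\rho$ and $\rho'$ are
compatible.
\end{lemma}
\begin{proof}
The first equation says that $\tau(n,\rho_n)=\rho_{n+1}$ whenever
$\rho_n\in S_2$, and the second says the same of $\rho'$. Compatibility
says that these requirements never conflict.
\qed
\end{proof}

\begin{lemma}
Every o-admissible strategy is admissible.
\end{lemma}
\begin{proof}
Let $\sigma'$ dominate $\sigma$. Then $W(\sigma)\subseteq W(\sigma')$, and
we show that the inclusion is strict. Against some strategy of Player~2,
$\sigma$ produces a lost play $\rho$ and $\sigma'$ a won play $\rho'$.
Their longest common prefix $h$ ends in $S_1$, and
$\sigma(h)\neq\sigma'(h)$. Hence, any play of $\sigma$ and any play of
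$\sigma'$ that extend $h$ are produced by a common strategy of Player~2.
By dominance, either all plays of $\sigma$ extending $h$ are lost, or all
plays of $\sigma'$ extending $h$ are won. In the first case take a scenario
that produces $\rho'$, and in the second case one that produces $\rho$.
This scenario is in $W(\sigma')\setminus W(\sigma)$.
\qed
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[shorten >=2pt, shorten <=2pt, bend angle=15]
  \node[p1] (s0) at (0,0) {$s_0$};
  \node[p2] (s1) at (1.4,0) {$s_1$};
  \node[p2] (s2) at (2.8,0) {$s_2$};
  \path[-stealth'] (s0) edge [loop above] () edge (s1)
                   (s1) edge [loop above] () edge (s2)
                   (s2) edge [loop above] ();
  \node[p2] (l) at (5,0) {look};
  \node[p1] (a) at (7.3,1.3) {$p_0$};
  \node[p1] (b) at (7.3,0) {$p_1$};
  \node[p1] (c) at (7.3,-1.3) {$p_\bot$};
  \node[p2] (k) at (9.6,0) {skip};
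  \path[-stealth'] (l) edge [bend left] (a) edge [bend left] (b)
                   (a) edge (l) edge (k)
                   (b) edge (l) edge (k)
                   (c) edge (l) edge (k)
                   (k) edge [bend left] (c);
\end{tikzpicture}
\caption{The game of Example~\ref{ex-chain} (left) and the probing graph
(right). Circles belong to Player~1 and rectangles to Player~2.}
\label{fig-graphs}
\end{figure}

The converse fails, and o-admissible strategies need not exist.

\begin{example}\label{ex-chain}
On the left of Figure~\ref{fig-graphs}, let the goal be to visit $s_1$
infinitely often. The strategy $\sigma_n$ that enters $s_1$ at time $n$ is
admissible. It wins in scenario $\tau$ exactly when $\tau(m,s_1)=s_1$ for
all $m\geq n$. So $\sigma_{n+1}$ o-dominates $\sigma_n$. The only other
behavior is to stay in $s_0$, which always loses.
\end{example}

\section{Existence of O-Admissible Strategies}\label{sec-existence}

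All our lower bounds use the \emph{probing graph} of
Figure~\ref{fig-graphs}, with initial state $p_\bot$ and five distinct
colors. Only the entries $\tau(2i+1,\mathrm{look})$ of a scenario can
affect a play. They form a \emph{stream} $\beta\in\bits^\omega$, given by
$\tau(2i+1,\mathrm{look})=p_{\beta(i)}$. Every stream arises in this way, so
we may regard $W(\sigma)$ as a set of streams without changing any
inclusion.

Thus, Player~1 scans the positions of a stream and decides, for each one,
whether to look at it or to skip it. A play is described by its
\emph{trace} in $\{0,1,\bot\}^\omega$, which lists the bits that he saw and
has $\bot$ elsewhere. We specify goals as sets of traces. We repeatedly use
the following fact: changing a stream at positions that a strategy skips on
that stream does not change the trace.

\subsection{Box Systems}

We start with a combinatorial problem, which we then express as a game.
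A \emph{box system} consists of:
\begin{itemize}
\item an alphabet $X=\bits^k$ with $k\geq1$, and a nonempty set
$X_+\subseteq X$;
\item a \emph{mode}, which is either \emph{recurrent} or \emph{simple};
\item a nonempty, topologically closed, $\omega$-regular set $\K$ of
\emph{boxes}. A box is a sequence $B=B_1B_2\ldots$ of subsets of
$\Gamma=\{0,1,2,3\}\times X\times\bits$.
\end{itemize}
A sequence $x\in X^\omega$ is \emph{marked} if it has infinitely many
letters in $X_+$ (in recurrent mode), or at least one (in simple mode).
A \emph{labeling} is a tuple $f=(f_0,f_1,f_2,f_3)$ of functions
$X^+\to\bits$. For a \emph{side} $j\in\{0,1,2,3\}$ and $x\in X^\omega$, the
\emph{branch} of $f$ along $(j,x)$ is the sequence $\gamma\in\Gamma^\omega$
with
$$\gamma_t=(j,\,x_t,\,f_j(x_1\ldots x_t))\qquad(t\geq1).$$
It is \emph{accepting} if $j\neq0$ or $x$ is marked. Since $X_+$ is
nonempty, every finite prefix of a branch extends to an accepting branch.
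The labeling $f$ \emph{hits} a box $B$ if some accepting branch of $f$
satisfies $\gamma_t\in B_t$ for all $t$. Otherwise it \emph{misses} $B$.
A \emph{solution} is a labeling that hits every box of $\K$.

\subsubsection{The game of a box system.}
Divide the positions of a stream into a \emph{header} of length two,
followed by blocks $1,2,\ldots$. Each block has, in this order, $k$
\emph{input} positions, one \emph{test} position for each element of
$\Gamma$, and one \emph{guard} position. A stream thus provides a side $j$,
written in the header, and for each $t$ a letter $x_t\in X$, test bits
$\theta_t:\Gamma\to\bits$, and a guard bit.

The goal contains two kinds of traces. In the first kind:
\begin{description}
\item[(A1)] Player~1 looks at the header, at all inputs and at all guards.
In each block $t$ he looks at exactly one test, which has the form
$(j,x_t,y_t)$ with $y_t\in\bits$.
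\item[(A2)] All test and guard bits that he sees are $1$.
\item[(A3)] Either $j\neq0$ or $x$ is marked.
\end{description}
In the second kind:
\begin{description}
\item[(C1)] Player~1 skips the header and all inputs. The sets $B_t$ of
tests that he \emph{skips} in block $t$ form a box of $\K$. If he looks at
a guard, he looks at all later guards.
\item[(C2)] All guard bits that he sees are $1$.
\item[(C3)] He looks at some guard, and he sees some test bit equal to $1$.
\end{description}
The first letter of a trace determines which kind applies. Conditions
(A1), (A2), (C1) and (C2) are regular safety conditions, and (C3) is a
regular reachability condition. Condition (A3) is a B\"uchi condition in
recurrent mode and a reachability condition in simple mode. So we
effectively obtain a B\"uchi-automaton goal in recurrent mode, and a
safe-reach goal in simple mode.

\subsection{O-Admissible Strategies and Solutions}

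Fix a box system and its game. We call a strategy an \emph{author} if it
looks at the first position, and a \emph{challenger} otherwise. Authors can
only win with traces of the first kind, and challengers with traces of the
second kind.

For a labeling $f$, let $\sigma_f$ be the author that obeys (A1) with
$y_t=f_j(x_1\ldots x_t)$, and let $W_f=W(\sigma_f)$. A stream is in $W_f$
if and only if all its guard bits are $1$, the branch $\gamma$ of $f$ along
$(j,x)$ is accepting, and $\theta_t(\gamma_t)=1$ for all $t$.

Given an accepting branch $\gamma$ of $f$ along $(j,x)$, let $\beta_\gamma$
be the stream with header $j$, inputs $x$ and all guard bits $1$, in which
$\gamma_t$ is the only test of block $t$ that has value $1$. Then
$\beta_\gamma\in W_f$. In particular, $W_f$ is nonempty.

\begin{lemma}\label{lem-author}
The following properties hold:
\begin{enumerate}
\item every author $\sigma$ computes a labeling $f$ with
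$W(\sigma)\subseteq W_f$, and if $\sigma$ has finite memory then each
language $f_j^{-1}(1)$ is regular;
\item if $W_f\subseteq W_{f'}$, then $f=f'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), run $\sigma$ on header $j$ and inputs $x_1,\ldots,x_t$, with all
test and guard bits equal to $1$. Set $f_j(x_1\ldots x_t)=1$ if and only if
it looks at test $(j,x_t,1)$ in block $t$. If $\sigma$ has finite memory, a
finite automaton can carry out this simulation. Now let
$\beta\in W(\sigma)$. By (A2), setting all test and guard bits of $\beta$
to $1$ does not change the trace of $\sigma$. So the bits $y_t$ of this
trace are $f_j(x_1\ldots x_t)$, and $\beta\in W_f$.

For (2), let $\gamma$ be an accepting branch of $f$ along $(j,x)$. Since
$\beta_\gamma\in W_{f'}$, the branch of $f'$ along $(j,x)$ is $\gamma$ as
well. Every value of $f$ appears on an accepting branch, so $f=f'$.
\qed
\end{proof}
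The guards reproduce Example~\ref{ex-chain} among the challengers.

\begin{lemma}\label{lem-delay}
Every challenger is o-dominated.
\end{lemma}
\begin{proof}
Let $\sigma$ be a challenger. If $W(\sigma)$ is empty, any $\sigma_f$
o-dominates it. Otherwise, let $\sigma'$ simulate $\sigma$ with one
exception: the first time that $\sigma$ wants to look at a guard, $\sigma'$
skips it and reports the bit $1$ to the simulation.

Let $\beta\in W(\sigma)$. By (C3) and (C2), there is a first guard that
$\sigma$ looks at, and its bit is $1$. So the trace of $\sigma'$ is that of
$\sigma$ with this one bit replaced by $\bot$. It still satisfies
(C1)--(C3), since all later guards are looked at. Hence
$W(\sigma)\subseteq W(\sigma')$. Now change this guard bit of $\beta$ to
$0$. The trace of $\sigma'$ is unchanged, whereas $\sigma$ sees the $0$ and
loses. So the inclusion is strict.
\qed
\end{proof}
The next lemma is the central step. A challenger bets that the branch of
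the author will leave a box. As long as the bet has not paid off, he learns
nothing about that branch.

\begin{lemma}\label{lem-challenge}
There is a challenger $\sigma$ with $W_f\subseteq W(\sigma)$ if and only if
$f$ misses some box of $\K$.
\end{lemma}
\begin{proof}
For the ``if'' part, let $f$ miss $B\in\K$. Let $\sigma$ look exactly at
the guards and, in each block $t$, at the tests outside $B_t$. Take a stream
in $W_f$, with branch $\gamma$. As $\gamma$ is accepting,
$\gamma_t\notin B_t$ for some $t$. So $\sigma$ sees the bit
$\theta_t(\gamma_t)=1$. All guard bits are $1$, and hence $\sigma$ wins.

For the ``only if'' part, we first arrange that all traces of $\sigma$
satisfy (C1). This condition depends only on the sequence of decisions to
look or skip, and the set $\Lambda$ of sequences that satisfy it is
nonempty and closed. Modify $\sigma$ as follows. When it is about to make a
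decision after which no extension in $\Lambda$ exists, it follows instead,
from then on, some element of $\Lambda$ that extends its past decisions.
As $\Lambda$ is closed, (C1) now always holds. The modification never takes
effect on a stream where $\sigma$ won, so still $W_f\subseteq W(\sigma)$.

Run $\sigma$ on the stream $\beta^0$ whose test bits are all $0$ and whose
other bits are all $1$. It loses, by (C3), and the tests it skips form a
box $B\in\K$. Suppose that an accepting branch $\gamma$ of $f$ has
$\gamma_t\in B_t$ for all $t$. Then $\beta_\gamma$ and $\beta^0$ agree on
the guards and on the tests outside the sets $B_t$, which include all
positions that $\sigma$ looks at on $\beta^0$. So $\sigma$ loses on
$\beta_\gamma\in W_f$, a contradiction. Hence $f$ misses $B$.
\qed
\end{proof}
We can now describe all o-admissible strategies of the game.

\begin{theorem}\label{thm-solutions}
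A strategy $\sigma$ is o-admissible in the game of a box system if and only
if $W(\sigma)=W_f$ for some solution $f$. In that case $\sigma$ computes
$f$, and if $\sigma$ has finite memory then each $f_j^{-1}(1)$ is regular.
\end{theorem}
\begin{proof}
Let $\sigma$ be o-admissible. By Lemma~\ref{lem-delay} it is an author.
The labeling $f$ of Lemma~\ref{lem-author}(1) has the stated effectivity
properties, and $W(\sigma)=W_f$ by maximality. By
Lemma~\ref{lem-author}(2), no other labeling satisfies this equation. If
$f$ missed a box of $\K$, Lemmas~\ref{lem-challenge} and~\ref{lem-delay}
would give strategies with
$W_f\subseteq W(\sigma')\subsetneq W(\sigma'')$. So $f$ is a solution.

Conversely, let $f$ be a solution and let $W_f\subseteq W(\sigma')$.
By Lemma~\ref{lem-challenge}, $\sigma'$ is an author. So
$W_f\subseteq W(\sigma')\subseteq W_{f'}$ for some labeling $f'$. By
Lemma~\ref{lem-author}(2), $f=f'$, and hence $W(\sigma')=W_f$.
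\qed
\end{proof}

\subsection{Encoding Computations}

Next, we show what box systems can express. Let $\Delta$ consist of a
letter $a$ and the four pairs of bits $\pair{0}{0},\ldots,\pair{1}{1}$.
For bit sequences $z,w$ of equal length, write $\pair{z}{w}$ for
$\pair{z_1}{w_1}\pair{z_2}{w_2}\ldots$. A \emph{checker} is a deterministic
Turing machine $M$ with no input, one-way infinite tapes, and an oracle
$V\subseteq\Delta^+$. It may accept, reject, or run forever. We say that
$M$ \emph{allows} $V$ if it does not reject.

We write the configuration of $M$ after $n$ steps as a word of length
$n+1$, with one track per tape and with marks for the heads and the control
state. Its alphabet is taken disjoint from $\Delta$. Let $X$ contain both
alphabets, together with enough unused letters to be identified with some
$\bits^k$.

A \emph{literal} is a pair $(u,b)\in X^+\times\bits$, and it is true under
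$v:X^+\to\bits$ if $v(u)=b$. A \emph{clause} is a disjunction of three
literals; shorter disjunctions are padded by repetition. Let $\Phi_M$
consist of the following clauses, where $c$ ranges over all configuration
words, reachable or not:
$$
\begin{array}{l@{\qquad}l}
(c,1) & \text{if $c$ is the initial configuration,}\\
(c,0)\vee(c',1) & \text{if $c$ makes no query and has successor $c'$,}\\
(c,0)\vee(u,1-b)\vee(c',1) &
  \text{if $c$ queries $u$ and answer $b$ leads to $c'$,}\\
(c,0) & \text{if $c$ is rejecting.}
\end{array}
$$
A successor $c'$ arises from $c$ by appending a blank letter and making
local changes, and $u$ is written on a track of $c$. So a finite automaton
that reads the three words in parallel recognizes $\Phi_M$. We put
$V_v=\{u\in\Delta^+\mid v(u)=1\}$.

\begin{lemma}\label{lem-formula}
If $v$ satisfies $\Phi_M$, then $M$ allows $V_v$. Conversely, if $M$ allows
$V$, then $V$ computes some $v$ that satisfies $\Phi_M$ and has $V_v=V$.
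If moreover $V$ is finite and $M$ halts with oracle $V$, then $v^{-1}(1)$
is finite.
\end{lemma}
\begin{proof}
If $v$ satisfies $\Phi_M$, then by induction all configurations of the run
with oracle $V_v$ have value $1$. So none is rejecting. Conversely, give
value $1$ exactly to the words of $V$ and to the configurations of the run
with oracle $V$. This satisfies every clause. To compute $v(c)$ for a
configuration $c$, simulate $|c|-1$ steps. The last claim is immediate.
\qed
\end{proof}

Call $V$ \emph{full} if for every $z\in\bits^\omega$ there is
$w\in\bits^\omega$ such that all nonempty prefixes of $\pair{z}{w}$ are in
$V$, and $w$ has infinitely many ones (in recurrent mode) or at least one
(in simple mode).

\begin{lemma}\label{lem-boxes}
Given a checker $M$ and a mode, one can compute:
\begin{enumerate}
\item a box system whose solutions are the labelings $(v,v,v,v)$ such that
$v$ satisfies $\Phi_M$;
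\item a box system whose solutions are the labelings $(v,v,v,v)$ such that
$v$ satisfies $\Phi_M$ and $V_v$ is full.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_+=\{\pair01,\pair11\}$. For a side $j$ and a literal $\ell=(u,b)$,
define the box $[j,\ell]$ by
$$
[j,\ell]_t=\begin{cases}
\{j\}\times\{u_t\}\times\bits &\text{if $t<|u|$,}\\
\{(j,u_t,b)\} &\text{if $t=|u|$,}\\
\{j\}\times X\times\bits &\text{if $t>|u|$.}
\end{cases}
$$
A labeling $f$ hits $[j,\ell]$ if and only if $f_j(u)=b$. We take unions of
boxes position by position. A branch never changes side, so $f$ hits a
union of such boxes on distinct sides if and only if it hits one of them.
Let $\K_0$ consist of the boxes
$$
\begin{array}{l@{\qquad}l}
{[0,(u,b)]}\cup[j,(u,1-b)] &
  \text{for $u\in X^+$, $b\in\bits$, $j\in\{1,2,3\}$,}\\
{[1,\ell_1]}\cup[2,\ell_2]\cup[3,\ell_3] &
  \text{for each clause $\ell_1\vee\ell_2\vee\ell_3$ of $\Phi_M$.}
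\end{array}
$$
A labeling hits all boxes of the first family if and only if it has the
form $(v,v,v,v)$. It then hits all boxes of the second family if and only
if $v$ satisfies $\Phi_M$.

The literals of a box can be read off it letter by letter. So $\K_0$ is
effectively $\omega$-regular, and so is its closure $\K_1$. We claim that
every labeling hits every $B\in\K_1\setminus\K_0$. Indeed, $B$ is the limit
of pairwise distinct boxes of $\K_0$, and only finitely many of these use
words of bounded length. Along a subsequence, the length of the word on
some fixed side $j$ tends to infinity. We may take $j\neq0$, because the
two words in a box of the first family are equal. Hence there is
$x\in X^\omega$ with $\{j\}\times\{x_t\}\times\bits\subseteq B_t$ for all
$t$. The branch of any labeling along $(j,x)$ is accepting and stays in
$B$. This proves the claim, and (1) holds with $\K=\K_1$.

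For (2), add to $\K_1$ the boxes $B^z$, for $z\in\bits^\omega$, defined by
$$B^z_t=\{0\}\times\{\pair{z_t}{0},\pair{z_t}{1}\}\times\{1\}.$$
They form a closed $\omega$-regular set, and $(v,v,v,v)$ hits all of them
if and only if $V_v$ is full.
\qed
\end{proof}
Fullness matches the following form of Kleene's normal form theorem.

\begin{lemma}\label{lem-normal}
From a $\Pi^1_2$ definition of $P\subseteq\bits^\omega$ one can compute a
decidable relation $R$ such that
$$\alpha\in P\iff\forall z\in\bits^\omega\ \exists w\ \forall n\geq1\
R(\alpha|n,z|n,w|n),$$
where $w$ ranges over the bit sequences with infinitely many ones. From a
$\Pi^1_1$ definition one can do the same with $w$ ranging over the bit
sequences that contain at least one~$1$.
\end{lemma}
\begin{proof}
By the normal form theorem~\cite{Rog67}, a $\Sigma^1_1$ property of a tuple
$\xi$ of bit sequences can effectively be written as
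$\exists h\in\nats^\omega\,\forall m\,Q(\xi|m,h|m)$, with $Q$ decidable.
We code $h$ by $0^{h_1}10^{h_2}1\ldots$, so that a finite word with at
least $m$ ones determines $h|m$.

If $P$ is $\Pi^1_2$, then $\alpha\in P$ has the form
$\forall z\in\bits^\omega\,\exists h\,\forall m\,Q(\alpha|m,z|m,h|m)$. Let
$R$ state that $Q(\alpha|m,z|m,h|m)$ holds for every $h|m$ determined by
$w|n$.

If $P$ is $\Pi^1_1$, then $\alpha\in P$ has the form
$\forall h\,\exists m\,\neg Q(\alpha|m,h|m)$. Let $R_0(\alpha|n,z|n)$ state
that $z_n=0$, or that $\neg Q(\alpha|m,h|m)$ for some $h|m$ determined by
$z|n$. If $z$ has finitely many ones, $R_0$ holds for all large $n$. If $z$
codes $h$, this happens exactly when $\exists m\,\neg Q(\alpha|m,h|m)$. So
$\alpha\in P$ if and only if, for every $z$, $R_0$ holds for all large $n$.
Let $R$ state that $w|n=0^n$ or $R_0(\alpha|n,z|n)$.
\qed
\end{proof}

\begin{theorem}\label{thm-universal}
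From a $\Pi^1_2$ definition of $P\subseteq\bits^\omega$ one can compute a
B\"uchi-automaton goal on the probing graph such that every o-admissible
strategy computes an element of $P$, and every element of $P$ computes an
o-admissible strategy. From a $\Pi^1_1$ definition one can compute a
safe-reach goal with the same properties.
\end{theorem}
\begin{proof}
Use recurrent mode in the first case and simple mode in the second, and
take $R$ from Lemma~\ref{lem-normal}. An oracle $V$ defines a sequence
$\alpha_V$, whose $n$-th bit is $1$ if and only if $a^n\in V$. Let $M$
verify, for $n=1,2,\ldots$ and all $z,w\in\bits^n$, that
$$\pair{z}{w}\in V\iff R(\alpha_V|n,z,w),$$
and reject at the first failure. An oracle $V$ that $M$ allows is full if
and only if $\alpha_V\in P$. Take the game of the box system of
Lemma~\ref{lem-boxes}(2).

By Theorem~\ref{thm-solutions}, an o-admissible strategy computes a
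solution $(v,v,v,v)$. The set $V_v$ is full, and $M$ allows it by
Lemma~\ref{lem-formula}. So the strategy computes $\alpha_{V_v}\in P$.

Conversely, any $\alpha\in P$ computes an oracle $V$ with $\alpha_V=\alpha$
that $M$ allows, and this $V$ is full. By Lemma~\ref{lem-formula}, $V$
computes a solution $f$. The strategy $\sigma_f$ is computable from $f$,
and o-admissible by Theorem~\ref{thm-solutions}.
\qed
\end{proof}

\subsection{The Complexity of Existence}

For the upper bounds we return to arbitrary games. Fix a strategy $\sigma$.
Let $A_\sigma$ be the set of plays that are won, or are compatible with no
won play of $\sigma$. Call a play a \emph{gain} if it is won and is
compatible with some lost play of $\sigma$. Let $U_\sigma$ be the set of
histories from which Player~1 can force the play to be in $A_\sigma$,
against all strategies of Player~2.

\begin{lemma}\label{lem-gain}
A strategy $\sigma'$ o-dominates $\sigma$ if and only if all its plays are
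in $A_\sigma$ and one of them is a gain. Such a strategy exists if and only
if some gain has all its histories in $U_\sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-compatible}, all plays of $\sigma'$ are in $A_\sigma$
exactly when $W(\sigma)\subseteq W(\sigma')$, and one of them is a gain
exactly when $W(\sigma')\not\subseteq W(\sigma)$. This proves the first
claim. All histories of such a $\sigma'$ are in $U_\sigma$, which gives one
half of the second.

Conversely, let $\rho$ be a gain whose histories are in $U_\sigma$. Let
$\sigma'$ follow $\rho$ as long as Player~2 does. A move of Player~2 cannot
leave $U_\sigma$, so if she deviates, $\sigma'$ can go on to force
$A_\sigma$. The play $\rho$ itself is won, and hence in $A_\sigma$.
\qed
\end{proof}
We are ready for the main theorem.

\begin{theorem}\label{thm-main}
Deciding whether a game has an o-admissible strategy is:
\begin{enumerate}
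\item $\Sigma^1_3$-complete for B\"uchi-automaton goals and for
parity-automaton goals;
\item $\Sigma^1_2$-complete for safe-reach goals and for
co-B\"uchi-automaton goals.
\end{enumerate}
In all cases, hardness holds on the probing graph.
\end{theorem}
\begin{proof}
For $i=1,2$, every $\Sigma^1_{i+1}$ set of integers has the form
$\{e\mid P_e\neq\emptyset\}$, where $P_e\subseteq\bits^\omega$ is $\Pi^1_i$
uniformly in $e$. So Theorem~\ref{thm-universal} gives the lower bounds.

For a parity-automaton goal, ``$\tau\in W(\sigma)$'' is arithmetical,
uniformly in the game. So ``$W(\sigma)\subseteq W(\sigma')$'' is $\Pi^1_1$,
and the statement
$$\exists\sigma\,\forall\sigma'\,
\bigl(W(\sigma)\not\subseteq W(\sigma')\ \vee\
W(\sigma')\subseteq W(\sigma)\bigr)$$
is $\Sigma^1_3$.

Now consider a co-B\"uchi-automaton goal. By K\"onig's lemma, a play $\rho$
is compatible with some won play of $\sigma$ if and only if there is $n$
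with the following property: for every $m$, some history of $\sigma$ of
length $m$ is compatible with $\rho|m$ and makes the automaton visit no
rejecting state after time $n$. So ``$\rho\in A_\sigma$'' is arithmetical
in $\rho$ and $\sigma$, and $A_\sigma$ is Borel. In a turn-based game with
a Borel winning set, one of the players has a winning
strategy~\cite{Mar75}. Thus, from each history outside $U_\sigma$, Player~2
can force the complement of $A_\sigma$.

We claim that $\sigma$ is o-admissible if and only if there are a set $U$
of histories and a family $(\tau_h)_{h\notin U}$ of Player~2 strategies
such that:
\begin{description}
\item[(a)] for each history $h\notin U$, no play that extends $h$ and then
follows $\tau_h$ is in $A_\sigma$;
\item[(b)] no gain has all its histories in $U$.
\end{description}
If $\sigma$ is o-admissible, take $U=U_\sigma$ and use
Lemma~\ref{lem-gain}. Conversely, (a) implies $U_\sigma\subseteq U$, so (b)
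and Lemma~\ref{lem-gain} show that $\sigma$ is o-admissible. Being a gain
is a $\Sigma^1_1$ property, so both (a) and (b) are $\Pi^1_1$. Quantifying
over $\sigma$, $U$ and the countable family $(\tau_h)$ yields a
$\Sigma^1_2$ statement.
\qed
\end{proof}
Particular choices of $P$ give individual games with unusual behavior.

\begin{corollary}
On the probing graph:
\begin{enumerate}
\item there is a B\"uchi-automaton goal for which an o-admissible strategy
exists if and only if some real is not constructible, so that ZFC, if
consistent, neither proves nor refutes its existence;
\item there is a B\"uchi-automaton goal for which an o-admissible strategy
exists if and only if $0^\sharp$ exists;
\item there is a safe-reach goal for which o-admissible strategies exist,
and each of them computes the set of true sentences of first-order
arithmetic.
\end{enumerate}
\end{corollary}
\begin{proof}
The properties ``$\alpha$ is not constructible'' and ``$\alpha$ is
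$0^\sharp$'' are $\Pi^1_2$~\cite[Chapter~25]{Jec03}. Apply
Theorem~\ref{thm-universal}, whose proof is carried out in ZFC. All reals
are constructible in G\"odel's model $L$, whereas a Cohen extension contains
a non-constructible real~\cite{Jec03}. This proves (1) and (2). For (3),
the set of true sentences is the unique set that satisfies Tarski's
inductive truth conditions. These conditions are arithmetical, and hence
$\Pi^1_1$.
\qed
\end{proof}

The construction also applies to ordinary admissibility under imperfect
information. Consider a finite game in which the players simultaneously
choose actions, the next state is a function of the state and the two
actions, and each player sees only a given function of the state. Strategies
are deterministic functions of the past observations, and dominance refers
to all such strategies of Player~2.

\begin{corollary}\label{cor-imperfect}
For finite games with imperfect information and a B\"uchi condition on the
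states, the existence of an admissible strategy is $\Sigma^1_3$-complete.
Hardness holds when each player has two actions, Player~1 observes the
state, and Player~2 observes nothing.
\end{corollary}
\begin{proof}
The upper bound is the quantifier count in Theorem~\ref{thm-main}. For
hardness, take a deterministic B\"uchi automaton on traces, and let a state
of the new game consist of an automaton state and the last trace letter.
Player~1 chooses to look or skip, Player~2 chooses a bit, and the automaton
reads that bit or $\bot$ accordingly. The strategies of Player~2 are the
streams, and those of Player~1 are his strategies on the probing graph. So
admissibility coincides with o-admissibility.
\qed
\end{proof}
In the language of control, these hard instances are finite plants with
full state feedback and a binary disturbance. If the state also reveals the
last disturbance bit, the problem becomes decidable. All strategies are then
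labelings of the tree $\bits^*$, streams are its paths, and the question is
a sentence in the monadic second-order theory of that tree, which is
decidable~\cite{Rab69}.

\section{Memory}\label{sec-memory}

We now ask for o-admissible strategies with finite memory. They are still
compared with all strategies. A proposed strategy can be verified.

\begin{lemma}\label{lem-verify}
Given a game with a parity-automaton goal and a finite-memory strategy
$\sigma$, it is decidable whether $\sigma$ is o-admissible.
\end{lemma}
\begin{proof}
The won plays of $\sigma$, its lost plays, and the compatibility relation
are effectively $\omega$-regular. By closure under projection and Boolean
operations, so are $A_\sigma$ and the set of gains. The existence of a
strategy that satisfies the first condition of Lemma~\ref{lem-gain} is
therefore a monadic second-order sentence about the tree $S^*$. Its truth
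is decidable~\cite{Rab69}.
\qed
\end{proof}
On the other hand, one cannot tell when to stop searching for such a
strategy.

\begin{theorem}
For parity-automaton goals, the existence of a finite-memory o-admissible
strategy is $\Sigma^0_1$-complete. Hardness holds for safe-reach goals on
the probing graph, even among games that have a computable o-admissible
strategy.
\end{theorem}
\begin{proof}
For membership, enumerate the finite-memory strategies and apply
Lemma~\ref{lem-verify}.

For hardness, let $T$ be a Turing machine with no input. In stage
$n=1,2,\ldots$, the checker $M$ accepts if $T$ halts within $n$ steps.
Otherwise it verifies that $a^n$ is in the oracle if and only if $n$ is a
square, and rejects if this fails. Take the game of the box system of
Lemma~\ref{lem-boxes}(1), in simple mode. The checker allows the decidable
set
$$V=\{a^n\mid\text{$n\geq1$ is a square and $T$ does not halt within $n$
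steps}\}.$$
By Lemma~\ref{lem-formula}, $V$ yields a computable solution $f=(v,v,v,v)$.
So $\sigma_f$ is computable, and it is o-admissible by
Theorem~\ref{thm-solutions}.

If $T$ halts, then $V$ is finite and $M$ halts. So $v^{-1}(1)$ is finite,
and $\sigma_f$ has finite memory. If $T$ does not halt, every solution $f'$
has $f'_0(a^n)=1$ exactly when $n$ is a square. Then $(f'_0)^{-1}(1)$ is
not regular, and by Theorem~\ref{thm-solutions} no o-admissible strategy
has finite memory.
\qed
\end{proof}
Together with Lemma~\ref{lem-verify}, this shows that no computable
function of the game bounds the memory of a smallest finite-memory
o-admissible strategy, when there is one.

\section{Conclusions and Future Work}

The tractability of best effort in~\cite{Fae08} depends on the freedom of
Player~2 to react to Player~1. Against an oblivious adversary, the existence
of a best-effort strategy for an $\omega$-regular goal is
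$\Sigma^1_3$-complete, and for one finite game it is independent of ZFC,
if ZFC is consistent. The problem remains undecidable when only
finite-memory strategies are sought. A synthesis method for such
environments must therefore be incomplete, restrict the games, or weaken
the criterion.

Our lower bounds on the probing graph use the memory of the goal automaton.
We leave open whether existence is decidable for a parity condition on the
states of a turn-based graph, where Example~\ref{ex-chain} shows that the
question is not trivial. We also leave open the effect of allowing
randomized strategies.

\end{document}
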